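# SHOULD SYNTHETIC DATA LOOK REAL IN DISTRIBUTIONALLY ROBUST ADVERSARIAL TRAINING?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

One way to make Wasserstein distributionally robust adversarial training less conservative is to intersect the ball around the training sample with a ball around synthetic data. The usual premise is that the synthetic data should be close to the true distribution. We ask whether this is desirable. For adversarial logistic regression with $N$ samples and $n$ features, we require the intersection to contain the true distribution, and we measure the gap between the robust optimal value and the true optimal risk. With arbitrarily many synthetic balls of radius at most $\rho$, the minimax gap is $\rho(N\rho^n)^{-\Theta(1)}$. Hence generators with the optimal accuracy $N^{-1/n}$ never improve the worst-case rate, however many are used, whereas less accurate ones can. We then allow $K$ datasets to lie arbitrarily far from the truth. One such dataset does not change the rate. For $K\ge2$ and $n\ge7K+2$, the exact rate is $N^{-2/\lceil (n-1)/K\rceil}$.

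## 1 INTRODUCTION

Synthetic data improves adversarial training in practice (Gowal et al., 2021), and its usefulness is commonly explained by its proximity to the real distribution (Sehwag et al., 2022). Anonymous (n.d.) brings this reasoning to distributionally robust optimization (DRO); see also Selvi et al. (2025). If one Wasserstein ball around the real sample and another around a synthetic sample both contain the true distribution, then it suffices to hedge against their intersection. A generator with a fidelity guarantee supplies a small radius for the second ball.

Small balls, however, need not have a thin intersection. Two large balls that approach the truth from opposite sides may leave the adversary less room. This leads to our question: *How faithful should synthetic data be if its purpose is to reduce conservatism?* We obtain the following answers.

- Any number of synthetic balls with radii $O(N^{-1/n})$ leaves the worst-case conservatism at order $N^{-1/n}$. This threshold is sharp, and we determine the trade-off above it up to an absolute constant in the exponent (Section 3).
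- A few distorted copies of the training sample improve the exponent from $1/n$ to $2/\lceil(n-1)/K\rceil$, up to a cap of $1/4$. Coverage is retained, and we assume only that the true distribution has bounded support (Section 4).
- Up to that cap, no choice of data-dependent centers and radii does better (Section 4).

All proofs appear in the supplementary materials.

## 2 PROBLEM SETTING AND PRELIMINARIES

**Adversarial loss and ambiguity sets** Let $n\ge5$ and $\Xi=\mathbb R^n\times\{-1,+1\}$, with the metric
$$d((x,y),(x',y'))=|x-x'|+\kappa\,\mathbb 1[y\ne y'],$$
where $|\cdot|$ is the Euclidean norm and $\kappa>0$. We write $\mathrm W$ for the type-1 Wasserstein distance and $\mathfrak B_\varepsilon(\mathbb P)$ for its closed balls. Under $\ell_p$-attacks of strength $\alpha\in[0,1)$, with $p\in[1,\infty]$, the logloss becomes (Anonymous, n.d., Lemma 1)
$$\ell_\beta(x,y)=L(y\beta^\top x-\alpha\|\beta\|_{p^\star}),\qquad L(t)=\log(1+e^{-t}).$$
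The true distribution $\mathbb P^0$ is an arbitrary distribution on $[-1,1]^n\times\{-1,+1\}$. For a fixed $B>0$, let $\mathrm{OPT}=\min_{|\beta|\le B}\mathbb E_{\mathbb P^0}[\ell_\beta]$.

**Designing synthetic data** We let the generator see more real data than the learner, by a fixed integer factor $m\ge1$.

**Definition 1.** *A design observes $mN$ i.i.d. samples of $\mathbb P^0$ and may be randomized. Let $\widehat{\mathbb P}_0=\mathbb P_N$ be the empirical distribution of the first $N$ samples. The design outputs a radius $\varepsilon_0$ and any finite number of finitely supported synthetic distributions $\widehat{\mathbb P}_k$ with radii $\varepsilon_k$. It is a $(\rho,K)$-design if at most $K$ synthetic radii exceed $\rho$.*

The learner then solves
$$V=\inf_{|\beta|\le B}\ \sup_{\mathbb Q\in\mathfrak A}\ \mathbb E_{\mathbb Q}[\ell_\beta],\qquad \mathfrak A=\bigcap_{k\ge0}\mathfrak B_{\varepsilon_k}(\widehat{\mathbb P}_k).\tag{Synth}$$
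With one synthetic ball, this is the model of Anonymous (n.d.) with bounded coefficients.

**Definition 2.** *The minimax conservatism $\mathcal C(N,\rho,K)$ at a fixed level $\eta\in(0,1)$ is the infimum of all $\delta>0$ for which some $(\rho,K)$-design satisfies*
$$\Pr\big[\mathbb P^0\in\mathfrak A\ \text{ and }\ V\le\mathrm{OPT}+\delta\big]\ge1-\eta\quad\text{for every }\mathbb P^0.\tag{1}$$

On this event, $\delta$ bounds both the excess risk of the robust classifier and the looseness of its certificate. The real ball alone achieves $\delta=O(N^{-1/n})$. This is also the minimax rate for estimating $\mathbb P^0$ in $\mathrm W$ (Singh & Póczos, 2018), so we call a ball *faithful* if its radius is $O(N^{-1/n})$.

## 3 CONSERVATISM WITH FAITHFUL SYNTHETIC DATA

We first limit the radii and leave the number of datasets free.

**Theorem 1.** *Fix $\theta\in(0,1/n)$. There are $c,C>0$ such that, for all large $N$ and all $N^{-1/n}\le\rho\le N^{-\theta}$,*
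$$c\,\rho\,(N\rho^n)^{-20}\ \le\ \mathcal C(N,\rho,0)\ \le\ C\,\rho\,(N\rho^n)^{-1/4}.$$

The exponents $20$ and $1/4$ do not match, but neither depends on the dimension. They suffice to locate the threshold exactly.

**Corollary 1.** *We have $\mathcal C(N,\rho_N,0)=o(N^{-1/n})$ if and only if $\rho_NN^{1/n}\to\infty$.*

**The price of fidelity** For $\rho=N^{-(1-\tau)/n}$ with $\tau\in[0,1)$, the exponent of conservatism lies between $(1-\tau)/n+\tau/4$ and $(1-\tau)/n+20\tau$. Giving up $\tau/n$ in the exponent of fidelity therefore buys a dimension-free exponent of conservatism. The design that achieves this rounds the training sample to many shifted coarse grids.

**Why faithful balls fail** A tight certificate requires Kantorovich potentials that are computed from the sample and are nearly optimal for transporting $\mathbb P^0$ to the centers. In Euclidean space, such a potential almost dictates where each point is sent. If a center lies within $\rho$ of $\mathbb P^0$, its weights must then predict the probabilities of about $\rho^{-n}$ regions. Sampling noise limits the accuracy of this prediction.

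## 4 REDUCING CONSERVATISM WITH DISTORTED SYNTHETIC DATA

We now admit $K$ balls of unrestricted radius, in addition to any number of faithful ones.

**Theorem 2.** *Fix $K$ and let $\rho=O(N^{-1/n})$.*

*(i) If $K\le1$, then $\mathcal C(N,\rho,K)=\Theta(N^{-1/n})$.*

*(ii) If $K\ge2$ and $r=\lceil(n-1)/K\rceil$, then for all large $N$,*
$$c\,N^{-2/r}\le\mathcal C(N,\rho,K)\le C\,N^{-2/\max\{r,8\}}.$$
*In particular, $\mathcal C(N,\rho,K)=\Theta\big(N^{-2/\lceil(n-1)/K\rceil}\big)$ whenever $n\ge7K+2$.*

| Unrestricted datasets $K$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| Exact exponent | 1/41 | 1/41 | 1/10 | 1/7 | 1/5 | 1/4 |

Table 1: *Minimax exponents of conservatism for $n=41$ features.*

**The optimal datasets** Let $\widehat\beta$ minimize the empirical adversarial risk over $|\beta|\le B$ on half of the training sample, and let $\mathbb P'$ be the empirical distribution of the other half. Choose a unit vector $e\perp\widehat\beta$. Split $\Pi=I-ee^\top$ into orthogonal projections $\Pi_1,\dots,\Pi_K$ of rank at most $r$, with $\Pi_1\widehat\beta=\widehat\beta$. Set $\tilde\ell=\ell_{\widehat\beta}/(1+B^2)$, $t=N^{1/4}$, $t_1=-(K-1)t$ and $t_2=\dots=t_K=t$. Define
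$$f_k(x,y)=\tfrac K2|\Pi_kx|^2-\mathbb 1[k=1]\,\tilde\ell(x,y),\qquad T_k(x,y)=(\nabla_xf_k(x,y)-t_ke,\ y).$$
For a large constant $C_0$, the centers and radii are
$$\widehat{\mathbb P}_k=(T_k)_\#\mathbb P',\qquad\varepsilon_k=\mathbb E_{\mathbb P'}[d(\xi,T_k\xi)]+C_0N^{-2/\max\{r,8\}}/t.\tag{2}$$

Each dataset is thus projected, dilated and moved far away, and the first also takes a gradient step on the loss. From far away, a transverse sampling error changes the transport cost only to second order. After projection, that error is $r$-dimensional. The distortions cancel when the $K$ constraints are added, leaving a constraint on the loss.

## 5 RELATED WORK

Intersections of Wasserstein balls appear in Taskesen et al. (2021), Awasthi et al. (2022), Wang et al. (2024), Rychener et al. (2024) and Selvi et al. (2025). Şen et al. (2026) develop scalable approximations, whose zero-sum quadratic multipliers resemble the cancellation in (2). The closest statistical results are Theorem 6 of Anonymous (n.d.) and Section 5 of Rychener et al. (2024). They calibrate balls around given sources, with a sampling term of order $N^{-1/n}$ in each radius. We instead optimize over all centers and prove lower bounds.

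Chaouach et al. (2023) obtain faster rates from low-dimensional blocks by assuming that the blocks are independent, which we do not assume. Parametric rates are available if one gives up coverage (Gao, 2023) or uses other discrepancies (Fang et al., 2026). Our lower bounds do not apply to those approaches.

Our use of a pilot decision to shape an ambiguity set follows Schuurmans & Patrinos (2023). Faster convergence of empirical transport costs is known for smooth costs (Chizat et al., 2020; Manole & Niles-Weed, 2024) and for a low-dimensional marginal (Hundrieser et al., 2024). Design (2) creates both conditions on purpose. Randomly shifted grids and randomly supported hard instances are standard devices. Lemma 2 quantifies the familiar fact that Euclidean transport rays do not cross (Caffarelli et al., 2002).

## 6 CONCLUSION

When an intersection of Wasserstein balls must contain the truth, the most accurate generators cannot improve the worst-case rate, while a few distorted copies of the training set can. The exact exponent in Theorem 1 remains open, as does the exact rate in Theorem 2(ii) for $n<7K+2$. Our results are asymptotic in $N$, have dimension-dependent constants, and use the Euclidean ground norm on an unbounded $\Xi$. They concern the exact value of (Synth), so only the lower bounds carry over automatically to its conservative relaxations.

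## REFERENCES

Anonymous. Can synthetic data reduce conservatism of distributionally robust adversarial training? Manuscript, n.d.

P. Awasthi, C. Jung, and J. Morgenstern. Distributionally robust data join. arXiv:2202.05797, 2022.

D. Azagra, E. Le Gruyer, and C. Mudarra. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. *J. Funct. Anal.*, 2018.

L. Caffarelli, M. Feldman, and R. McCann. Constructing optimal maps for Monge's transport problem as a limit of strictly convex costs. *J. Amer. Math. Soc.*, 2002.

L. Chaouach, T. Oomen, and D. Boskos. Structured ambiguity sets for distributionally robust optimization. arXiv:2310.20657, 2023.

L. Chizat, P. Roussillon, F. Léger, F.-X. Vialard, and G. Peyré. Faster Wasserstein distance estimation with the Sinkhorn divergence. *NeurIPS*, 2020.

L. Fang, J. Cheng, G. Hanasusanto, and Y. Wang. Distributionally robust optimization via targeted integral probability metrics for general data processes. arXiv:2607.05731, 2026.

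N. Fournier and A. Guillin. On the rate of convergence in Wasserstein distance of the empirical measure. *Probab. Theory Relat. Fields*, 2015.

R. Gao. Finite-sample guarantees for Wasserstein distributionally robust optimization: Breaking the curse of dimensionality. *Oper. Res.*, 2023.

S. Gowal et al. Improving robustness using generated data. *NeurIPS*, 2021.

S. Hundrieser, T. Staudt, and A. Munk. Empirical optimal transport between different measures adapts to lower complexity. *Ann. Inst. H. Poincaré Probab. Statist.*, 2024.

T. Manole and J. Niles-Weed. Sharp convergence rates for empirical optimal transport with smooth costs. *Ann. Appl. Probab.*, 2024.

Y. Rychener, A. Esteban-Pérez, J. Morales, and D. Kuhn. Wasserstein distributionally robust optimization with heterogeneous data sources. arXiv:2407.13582, 2024.

M. Schuurmans and P. Patrinos. Distributionally robust optimization using cost-aware ambiguity sets. arXiv:2303.09408, 2023.

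V. Sehwag et al. Robust learning meets generative models: Can proxy distributions improve adversarial robustness? *ICLR*, 2022.

A. Selvi, E. Kreačić, M. Ghassemi, V. Potluru, T. Balch, and M. Veloso. Distributionally and adversarially robust logistic regression via intersecting Wasserstein balls. *UAI*, 2025.

B. Şen, A. Selvi, J. Pauphilet, and D. Kuhn. Efficient data fusion in distributionally robust optimization. arXiv:2611.34495, 2026.

S. Singh and B. Póczos. Minimax distribution estimation in Wasserstein distance. arXiv:1802.08855, 2018.

B. Taskesen, M.-C. Yue, J. Blanchet, D. Kuhn, and V. A. Nguyen. Sequential domain adaptation by synthesizing distributionally robust experts. *ICML*, 2021.

T. Wang, N. Chen, and C. Wang. Contextual optimization under covariate shift: A robust approach by intersecting Wasserstein balls. arXiv:2406.02426, 2024.

J. Weed and F. Bach. Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance. *Bernoulli*, 2019.

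---

# Supplementary Materials

## A NOTATION

Constants $c,C>0$ may change between lines. They depend only on $n,\kappa,\alpha,p,B,m,\eta$ and the fixed parameters of the statement at hand.

We use the following case of Theorem 1 of Fournier & Guillin (2015). If $\mu$ is supported in a fixed bounded subset of $\mathbb R^j$, $s\in\{1,2\}$ and $j>2s$, then its empirical measure satisfies
$$\mathbb E[\mathrm W_s^s(\mu,\mu_N)]\le CN^{-s/j}.\tag{3}$$
For labeled data, we apply (3) to the common mass within each label. A label with $N_y$ samples contributes at most $C(N_y/N)N_y^{-s/j}\le CN^{-s/j}$, and the leftover mass has expectation $O(N^{-1/2})$. In particular, $\mathbb E[\mathrm W(\mathbb P^0,\mathbb P_N)]\le CN^{-1/n}$.

## B DISCUSSION ON THE LOWER BOUNDS

We start with a version of the duality of Rychener et al. (2024) and Wang et al. (2024) that needs no interior point.

**Lemma 1.** *Suppose that $\mathfrak A\ne\emptyset$ and $\sup_{\mathbb Q\in\mathfrak A}\mathbb E_{\mathbb Q}[\ell_\beta]<v$. Then there are $\lambda_k\ge0$ and $\lambda_k$-Lipschitz functions $\psi_k$ on $\Xi$ such that $\sum_k\psi_k\ge\ell_\beta$ and $\sum_k(\lambda_k\varepsilon_k+\mathbb E_{\widehat{\mathbb P}_k}[\psi_k])\le v$.*

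**The hard instance** Let $\nu$ be uniform on $D=[(1+\alpha)/2,1]^n$, and put $p_0=(1-\eta)/2$. Increasing $\rho$ only enlarges the class of designs. At the cost of a constant factor, we may therefore assume that $\rho\ge N^{-1/n}$ and that $\mathrm W(\mathbb P^0,\mathbb P_N)\le\rho$ with probability at least $1-p_0$. For a small constant $\gamma>0$, set
$$\omega=\gamma^2/(N\rho^n),\qquad M=\lceil N/\omega\rceil.$$
Draw $X_1,\dots,X_M$ independently from $\nu$, and let $\mathbb P^0$ be uniform on the points $(X_i,+1)$. Generate the sample by drawing $mN$ uniform indices. Points whose indices are not drawn are *unseen*, and there are at least $M/2$ of them.

Suppose that a design satisfies (1) with $\delta$ small. By *success* we mean the event in (1) together with $\mathrm W(\mathbb P^0,\mathbb P_N)\le\rho$. Fix the indices, the seen points and the design's randomness so that success has conditional probability at least $p_0$. Now $\mathfrak A$ is deterministic, and the unseen points are still i.i.d. with law $\nu$.

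Choose $\beta$ with worst-case loss below $V+\delta$, and apply Lemma 1 with $v=V+\delta$. From now on, restrict all functions to the label $+1$ and identify atoms with their features. Write $\ell=\ell_\beta$ and
$$g=\sum_k\psi_k-\ell\ge0,\qquad s_k(x,a)=\lambda_k|x-a|+\psi_k(a)-\psi_k(x)\ge0.$$
By the Lipschitz property, changing the label of an atom to $+1$ cannot increase this slack. On success, the optimal couplings $\pi_k$ of $\mathbb P^0$ and $\widehat{\mathbb P}_k$ thus satisfy
$$\mathbb E_{\mathbb P^0}[g]+\sum_k\mathbb E_{\pi_k}[s_k]\le V+\delta-\mathbb E_{\mathbb P^0}[\ell]\le2\delta.\tag{4}$$
Comparison with the classifier $(B,0,\dots,0)$ gives $L(\sqrt n|\beta|)\le\mathbb E_{\mathbb P^0}[\ell]\le L(B(1-\alpha)/2)+2\delta$, so $|\beta|\ge c$. Letting $x\to\infty$ along $-\beta$ in the inequality $g\ge0$ yields
$$\sum_k\lambda_k\ge|\beta|\ge c.\tag{5}$$

The next lemma shows that a center close to $\mathbb P^0$ leaves slack.

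**Lemma 2.** *Let $\gamma$ and $\rho$ be sufficiently small. Fix a finitely supported $\widehat{\mathbb P}$ on $\mathbb R^n$ and a 1-Lipschitz $\varphi$, and put $s(x,a)=|x-a|+\varphi(a)-\varphi(x)$. The probability that some coupling $\pi$ of $\mathbb P^0$ and $\widehat{\mathbb P}$ satisfies*
$$\mathbb E_\pi|x-a|\le\rho\quad\text{and}\quad\mathbb E_\pi[s]\le\rho\,\omega^{20}$$
*is at most $C\sqrt\gamma$, where $C$ does not depend on $\gamma$.*

For distant centers we use an Alexandrov-type estimate on normal cones. Let $h>0$ and $\vartheta\in(0,1)$. Call a point $x$ of a compact set $Z$ a *corner* if there are vectors $e_1,\dots,e_r$ of norm at most one that span a parallelepiped of $r$-volume at least $\vartheta$ and satisfy $e_i^\top(x'-x)\le h$ for all $x'\in Z$ and all $i$.

**Lemma 3.** *The corners of $Z\subset\mathbb R^n$ have volume at most $C\vartheta^{-r-1}h^r(\operatorname{diam}Z)^{n-r}$.*

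## C PROOFS

### C.1 Proof of the upper bound in Theorem 1

We always take $\varepsilon_0=CN^{-1/n}$, so that the real ball contains $\mathbb P^0$ with probability at least $1-\eta/4$. For $\xi$ in the support of $\mathbb P^0$ and any $\zeta\in\Xi$, we have $\ell_\beta(\zeta)-\ell_\beta(\xi)\le Cd(\zeta,\xi)$. The real ball alone therefore achieves $\delta=O(N^{-1/n})$. This proves the upper bound in Theorem 2(i), and here it lets us assume that $N\rho^n$ exceeds a large constant.

**Potentials** Put $l=c_0\rho$ for a small constant $c_0$, and $\Lambda=(Nl^n)^{1/4}$. Let $\mathcal S$ average a function over $x+[-l/2,l/2]^n$. For given $\beta$ and $j=\lceil1/\theta\rceil$, define $f=\sum_{i=0}^{j-1}(I-\mathcal S)^i\ell_\beta$. This function is $C$-Lipschitz in $x$. Since the $j$th derivatives of $\ell_\beta$ are bounded,
$$|\mathcal Sf-\ell_\beta|=|(I-\mathcal S)^j\ell_\beta|\le Cl^j\le C/N.$$
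For $u\in[0,l)^n$, set
$$\varphi_u(x,y)=\min_{a\in u+l\mathbb Z^n}\{f(a,y)+\Lambda|x-a|\},$$
and let $T_u(x,y)=(a,y)$ for a minimizer $a$. Since $\Lambda$ is large, $|x-a|\le Cl$.

Let $a_0$ be the lattice point nearest to $x$. Using $a_0$ in place of $a$ raises the objective by at most $Cl$. Moreover, $a\ne a_0$ forces $|x-a|-|x-a_0|\le Cl/\Lambda$, so that $x$ lies within $Cl/\Lambda$ of the boundary of the Voronoi cube of $a_0$. For uniform $u$, this has probability at most $C/\Lambda$. Hence, uniformly on $\Xi$,
$$\operatorname{avg}_u\varphi_u=\ell_\beta+\text{const}+O(l/\Lambda).\tag{6}$$
As $\varphi_u$ is $2\Lambda$-Lipschitz in $u$, (6) also holds for the average over a finite grid of shifts with mesh at most $l/\Lambda^2$.

**Coverage** For each such shift and each $\beta$ in a $1/N$-net, use the center $(T_u)_\#\mathbb P_N$ and the radius $\mathbb E_{\mathbb P_N}[d(\xi,T_u\xi)]+C_1l/\Lambda^2$. There are $N^{O(1)}$ balls, and their radii are at most $\rho$ if $c_0$ is small. The triangle inequality gives
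$$\mathrm W(\mathbb P^0,(T_u)_\#\mathbb P_N)-\mathbb E_{\mathbb P_N}[d(\xi,T_u\xi)]\le(\mathbb E_{\mathbb P^0}-\mathbb E_{\mathbb P_N})[d(\xi,T_u\xi)]+\mathrm W((T_u)_\#\mathbb P^0,(T_u)_\#\mathbb P_N).$$
Matching mass within dyadic cubes, label by label (cf. Weed & Bach, 2019), bounds the mean of the right side by
$$C\sum_{i\ge0:\ 2^{-i}\ge cl}2^{-i}(2^{in}/N)^{1/2}\le Cl/\Lambda^2.$$
There is no remainder because the finest cubes contain at most one lattice point. Changing one sample changes the right side by $O(1/N)$, and $l/\Lambda^2\ge N^{-1/2+\theta/2}$. For large $C_1$, McDiarmid's inequality and a union bound give simultaneous coverage by the synthetic balls with probability $1-o(1)$.

**Conservatism** Once $\Lambda$ is large, $|f(a,+1)-f(a,-1)|\le\Lambda\kappa$ at every atom $a$. For sample points $\xi$ and all $\zeta\in\Xi$, it follows that
$$\varphi_u(\zeta)-\varphi_u(\xi)\le\Lambda[d(\zeta,T_u\xi)-d(\xi,T_u\xi)].$$
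Every $\mathbb Q\in\mathfrak A$ thus satisfies $\mathbb E_{\mathbb Q}[\varphi_u]\le\mathbb E_{\mathbb P_N}[\varphi_u]+C_1l/\Lambda$. By (6), $\mathbb E_{\mathbb Q}[\ell_\beta]\le\mathbb E_{\mathbb P_N}[\ell_\beta]+Cl/\Lambda$. Take the net point nearest to a true minimizer and apply Hoeffding's inequality. Since $N^{-1/2}\le l/\Lambda$, we obtain $V\le\mathrm{OPT}+Cl/\Lambda$ with the required probability. □

### C.2 Proof of the upper bound in Theorem 2(ii)

Put $\delta=N^{-2/\max\{r,8\}}$, so that $1/t=tN^{-1/2}\le\delta$. By uniform convergence for a bounded Lipschitz parametric class, $\widehat\beta$ has excess risk $O(N^{-1/2})$ with probability at least $1-\eta/4$. Condition on $\widehat\beta$ and define
$$\Psi_k(x,y)=t_ke^\top x+\tfrac12|\Pi x|^2-f_k(x,y),\qquad\text{so that}\qquad\sum_{k=1}^K\Psi_k=\tilde\ell.$$
For $\xi=(x,y)$ with $x\in[-1,1]^n$ and $\zeta=(z,y')$, write
$$\Delta_k(\zeta,\xi)=|t_k|[d(\zeta,T_k\xi)-d(\xi,T_k\xi)],\qquad R_k=f_k(\zeta)-f_k(\xi)-\nabla f_k(\xi)^\top(z-x).$$
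Since $0\preceq\nabla^2f_k\preceq K\Pi_k$, we have $0\le R_k\le\frac K2|\Pi_k(z-x)|^2$ when $y=y'$. For arbitrary labels, $R_k$ is bounded whenever $\Pi z$ is.

**Coverage** For bounded $z$, expanding the square root gives
$$|t_k|\,|z-\nabla f_k(\xi)+t_ke|=t_k^2+t_ke^\top z+\tfrac12|\Pi z-\nabla f_k(\xi)|^2+O(1/t).$$
Therefore
$$\Delta_k=\Psi_k(\zeta)-\Psi_k(\xi)+R_k+\kappa|t_k|\mathbb 1[y\ne y']+O(1/t).\tag{7}$$
Couple $\zeta\sim\mathbb P^0$ with $\xi\sim\mathbb P'$ label by label, optimally for the cost $|\Pi_k(z-x)|^2$. Apply (3) with $s=2$ and $j=\max\{r,8\}$, and note that $\Psi_k=O(t)$ on the support. This shows that $\mathbb E[\Delta_k]$, as a function of the sample, has expected absolute value $O(\delta+tN^{-1/2})=O(\delta)$. For large $C_0$, Markov's inequality shows that all balls in (2) contain $\mathbb P^0$ with probability at least $1-\eta/4$.

**Conservatism** We claim that, for all $\zeta\in\Xi$ and all sample points $\xi^1,\dots,\xi^K$,
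$$\sum_k\Delta_k(\zeta,\xi^k)\ge\tilde\ell(\zeta)-\sum_k\Psi_k(\xi^k)-C(1+|z|)/t.\tag{8}$$
For bounded $v\perp e$, the vector $\operatorname{sgn}(t_k)(t_k^2-|v|^2)^{1/2}e+v$ has norm $|t_k|$. The Cauchy–Schwarz inequality gives
$$|t_k|\,|z-\nabla f_k(\xi)+t_ke|\ge t_k^2+t_ke^\top z+v^\top(\Pi z-\nabla f_k(\xi))-\tfrac12|v|^2-C(1+|z|)/t.$$
If $|\Pi z|$ exceeds a large constant, take $v=\Pi z/|\Pi z|$. Then (8) follows from $\sum_kt_k=0$ and $K|\Pi z|-C\ge\tilde\ell(\zeta)$. Otherwise take $v=\Pi z-\nabla f_k(\xi^k)$. This gives (7) as a lower bound, with error $C(1+|z|)/t$. For large $N$ we have $R_k+\kappa|t_k|\mathbb 1[y\ne y']\ge0$, and summing proves (8).

Now let $\mathbb Q\in\mathfrak A$. The real ball ensures that $\mathbb E_{\mathbb Q}|z|\le C$. Gluing optimal couplings produces $\zeta\sim\mathbb Q$ and $\xi^k\sim\mathbb P'$ with $\mathbb E[\Delta_k(\zeta,\xi^k)]\le KC_0\delta$. By (8), $\mathbb E_{\mathbb Q}[\tilde\ell]\le\mathbb E_{\mathbb P'}[\tilde\ell]+C\delta$. Hoeffding's inequality completes the proof. □

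### C.3 Proof of Lemma 1

Let $F(\varepsilon)$ be the worst-case loss as a function of the vector of radii. It is concave and nondecreasing. We first show that it is upper semicontinuous at the given $\varepsilon$.

Let $\mathbb Q_j$ be feasible for the radii $\varepsilon_k+1/j$. Along a subsequence, $\mathbb Q_j\to\mathbb Q$ weakly, the optimal couplings converge, and $\mathbb E_{\mathbb Q_j}|x|\to\mathbb E_{\mathbb Q}|x|+\mu$ for some $\mu\ge0$. For each atom $a$, the function $d((x,y),a)-|x|$ is bounded and continuous, so $\mathrm W(\mathbb Q,\widehat{\mathbb P}_k)\le\varepsilon_k-\mu$. If $\mu=0$, uniform integrability gives $\mathbb E_{\mathbb Q_j}[\ell_\beta]\to\mathbb E_{\mathbb Q}[\ell_\beta]$. If $\mu>0$, mixing $\mathbb Q$ into $\mathbb Q_j$ with weight $1/(j\mu)$ gives a member of $\mathfrak A$. In both cases, $\limsup_j\mathbb E_{\mathbb Q_j}[\ell_\beta]\le F(\varepsilon)$.

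Consequently, $F$ has an affine majorant with value at most $v$ at $\varepsilon$. Its slope $\lambda$ is nonnegative by monotonicity. Every $\mathbb Q$ with a finite first moment thus satisfies
$$\mathbb E_{\mathbb Q}[\ell_\beta]-\sum_k\lambda_k\mathrm W(\mathbb Q,\widehat{\mathbb P}_k)\le v-\lambda^\top\varepsilon.$$
For a tuple $\mathbf a=(a_k)_k$ of atoms, put $H(\mathbf a)=\sup_\zeta\{\ell_\beta(\zeta)-\sum_k\lambda_kd(\zeta,a_k)\}$. Sending each tuple to a near-maximizer shows that $\mathbb E[H]\le v-\lambda^\top\varepsilon$ under every joint coupling of the centers. In particular, $H$ is finite.

Linear programming duality now gives functions $c_k$ with $\sum_kc_k(a_k)\ge H(\mathbf a)$ and $\sum_k\mathbb E_{\widehat{\mathbb P}_k}[c_k]\le v-\lambda^\top\varepsilon$. Take $\psi_k=\min_a\{c_k(a)+\lambda_kd(\cdot,a)\}$. □

### C.4 Proof of Lemma 2

Measure lengths in units of $\rho$, and put $J=M\rho^n\asymp\gamma^2/\omega^2$. A fixed set of volume $O(\omega^3)$ then contains an unseen point with probability $O(\omega)$. For an atom $a$, define
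$$Z(a)=\{x\in D:\ \omega\le|x-a|\le1/\omega,\ s(x,a)\le\omega^{19}\}.$$

**Step 1: most points have one transport direction.** Call $x$ a *ridge point* if $x\in Z(a)\cap Z(a')$ for two atoms whose directions $u=(x-a)/|x-a|$ and $u'=(x-a')/|x-a'|$ satisfy $|u-u'|>\omega^8$. We show that ridge points have $\nu$-measure $O(\omega)$.

Let $H(v)=|v|$ for $|v|\ge\omega$, and $H(v)=(|v|^2+\omega^2)/(2\omega)$ otherwise. Its gradient is $1/\omega$-Lipschitz. The function $\bar\varphi=\min_a\{\varphi(a)+H(\cdot-a)\}$ is 1-Lipschitz and dominates $\varphi$. Let $\Delta_i$ denote its centered second difference in coordinate $i$ with step $l=\omega^{10}$.

We have $\Delta_i\le l^2/\omega=\omega^{19}$ everywhere, and telescoping gives $|\int\Delta_i\,d\nu|\le2l^2$. At $x\in Z(a)\cap Z(a')$, bound $\bar\varphi$ on one side of $x$ using $a$, and on the other side using $a'$. This yields
$$l\,|u_i-u_i'|\le3\omega^{19}-\Delta_i(x).$$
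The right side is nonnegative everywhere and has mean $O(\omega^{19})$. Markov's inequality proves the claim.

**Step 2: an atom in the interior of a ray serves little volume.** Suppose that $x\in Z(a)\cap Z(a')$ is not a ridge point, that $|a-a'|\ge\omega$, and that $|x-a|\le|x-a'|$. The point of $[x,a']$ at distance $|x-a|$ from $x$ lies within $\omega^7$ of $a$. Hence
$$s(a,a')\le\omega^{19}+|x-a|+|a-a'|-|x-a'|\le2\omega^7.$$
For every $z\in Z(a)$, it follows that
$$|z-a|+|a-a'|-|z-a'|=s(z,a)+s(a,a')-s(z,a')\le3\omega^7.$$
Both $z-a$ and $a-a'$ have length at least $\omega$. The left side is therefore at least $\omega/4$ times the squared distance between their unit vectors. So $Z(a)$ lies within $4\omega^2$ of a segment of length $1/\omega$, and $\operatorname{vol}Z(a)\le C_1\omega^3$. We call any atom with this volume bound *thin*.

**Step 3: the center must predict cell counts.** Partition $\mathbb R^n$ into unit cubes $q$. Shift the grid so that atoms within $\omega$ of its faces have mass at most $2n\omega$. Call an atom *regular* if it is neither thin nor that close to a face. Let $A_q$ consist of the non-ridge points that lie in $Z(a)$ for some regular $a\in q$. These sets are deterministic, and they are disjoint by Step 2. Let $n_q$ count the unseen points in $A_q$.

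Suppose that $\pi$ is as in the lemma. Call a pair $(x,a)$ *proper* if $x$ is unseen and $(x,a)\in A_q\times q$ for some $q$. Every other pair belongs to one of two groups.

- The point $x$ is seen, or $|x-a|>1/\omega$, or $s(x,a)>\omega^{19}$, or $a$ is near a face. These pairs have mass $O(\omega)$.
- The point $x$ is an unseen ridge point, or $a$ has an unseen point within distance $\omega$, or $a$ is thin and $Z(a)$ contains an unseen point. Their mass is bounded by a random variable that does not depend on $\pi$ and has mean $O(\omega)$.

Outside an event of probability $C\sqrt\gamma$, improper pairs thus have mass at most $C\omega/\sqrt\gamma\le1/4$. In that case,
$$\sum_q|n_q-M\widehat{\mathbb P}(q)|\le CM\omega/\sqrt\gamma\le C\rho^{-n}\sqrt{\gamma J}.\tag{9}$$
Pairs with $|x-a|>4$ have mass at most $1/4$. So the set $A'=\bigcup_q\{x\in A_q:\operatorname{dist}(x,q)\le4\}$ also contains at least $M/2$ unseen points.

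**Step 4: this is unlikely.** If $\nu(A')<1/4$, the last event has probability $O(1/M)=O(\gamma^2)$ by Chebyshev's inequality.

Otherwise, observe that $A'$ has $O(\rho^{-n})$ nonempty pieces, each of measure $O(\rho^n)$. Hence at least $c\rho^{-n}\ge2$ cubes satisfy $\nu(A_q)\ge c\rho^n$. For each of them, $n_q$ is binomial with variance at least $cJ$, so it takes any given value with probability $O(J^{-1/2})$. Since $J^{-1/2}\le\gamma$, we have $|n_q-M\widehat{\mathbb P}(q)|\le C\sqrt{\gamma J}$ with probability $O(\sqrt\gamma)$. Inequality (9) requires this for half of these cubes, and Markov's inequality finishes the proof. □

### C.5 Proof of the lower bound in Theorem 1 and of Corollary 1

Let $\mathcal F$ index the real ball and all synthetic balls of radius at most $\rho$. Apply Lemma 2 to $\psi_k/\lambda_k$ for each $k\in\mathcal F$ with $\lambda_k>0$. By Markov's inequality, with probability at least $1-C\sqrt\gamma$, the indices for which the event of the lemma occurs carry at most half of $\sum_{k\in\mathcal F}\lambda_k$.

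Fix $\gamma$ with $C\sqrt\gamma<p_0$. Some successful outcome then has this property, and (4) gives
$$\sum_{k\in\mathcal F}\lambda_k\le\frac{4\delta}{\rho\,\omega^{20}}\le\frac{C\delta\,(N\rho^n)^{20}}{\rho}.\tag{10}$$
If $K=0$, the left side is at least $c$ by (5). This proves Theorem 1.

For Corollary 1, recall that $\mathcal C$ is nonincreasing in $\rho$. If $\rho_NN^{1/n}$ is bounded along a subsequence, the lower bound gives $\mathcal C\ge cN^{-1/n}$ there. If it diverges, apply the upper bound at $\rho=\min\{\rho_N,N^{-1/(2n)}\}$. The result is $CN^{-1/n}(\rho N^{1/n})^{1-n/4}=o(N^{-1/n})$. □

### C.6 Proof of Lemma 3

By the Cauchy–Binet formula, some $r\times r$ minor of $(e_1,\dots,e_r)$ has absolute value at least $c\vartheta$. Slicing along coordinate $r$-planes reduces the claim to the case $n=r$.

For $|u|\le2r$, let $x^*(u)$ maximize $u^\top x'$ over $Z$; it is unique for almost every $u$. Let $x$ be a corner and $u=\sum_it_ie_i$ with $t_i\in[1,2]$. The numbers $e_i^\top(x^*(u)-x)$ are at most $h$, and their $t$-weighted sum is nonnegative. Each therefore has absolute value at most $2rh$, so $|x^*(u)-x|\le Ch/\vartheta$. These vectors $u$ fill a volume of at least $c\vartheta$. Integrating over the pairs $(x,u)$ gives $c\vartheta\operatorname{vol}(\text{corners})\le C(h/\vartheta)^r$. □

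### C.7 Proof of the lower bounds in Theorem 2

Here $\rho\asymp N^{-1/n}$ and $M\asymp N$. Merge the potentials indexed by $\mathcal F$ into a single function $\psi_0$. By (10), its Lipschitz constant is at most $\lambda_0:=\sum_{k\in\mathcal F}\lambda_k\le C\delta N^{1/n}$. Index the other balls by $1,\dots,K$, adding redundant balls if necessary. We argue by contradiction along a sequence $N\to\infty$.

**Good points** Suppose that $\delta=o(\sigma)$ and that each atom $a$ of $\widehat{\mathbb P}_k$ is assigned a deterministic set $Y_k(a)$, with volumes uniformly $o(1/N)$. Let $G$ be the set of $x\in D$ such that $g(x)\le\sigma$ and, for each $k\ge1$, some atom $a_k(x)$ satisfies
$$s_k(x,a_k(x))\le\sigma,\qquad x\notin Y_k(a_k(x)).$$
Then $\nu(G)\to1$. Indeed, the atoms whose sets contain an unseen point have expected mass $o(1)$. By (4), with probability at least $p_0-o(1)$, all but $o(M)$ unseen points lie in $G$. Since $G$ is deterministic, Chebyshev's inequality gives the claim.

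**Part (i).** It suffices to treat $K=1$. If $\delta=o(N^{-1/n})$, choose $\delta\ll\sigma\ll h\ll N^{-1/n}$, and let $Y_1(a)$ be the ball of radius $h$ around $a$. For $x\in G$ and $a=a_1(x)$, convexity of $\ell$ gives
$$0\le g(a)\le2\sigma+(\lambda_0-\lambda_1+|\nabla\ell(x)|)\,|x-a|.$$
We have $\lambda_0\to0$, $\lambda_1\ge|\beta|-\lambda_0$ and $|\nabla\ell(x)|\le(1-c)|\beta|$. Thus $h\le|x-a|\le C\sigma$, a contradiction.

**Part (ii).** Suppose that $\delta=o(N^{-2/r})$, and choose $\delta\ll\sigma\ll h^2\ll N^{-2/r}$ with $h$ dividing the side of $D$. Absorb into $\psi_0$ every potential with $\lambda_k\le\sqrt\sigma$. Since $r<n$, the resulting $\psi_0$ is $O(\sqrt\sigma)$-Lipschitz. Along a subsequence, the remaining indices are $1,\dots,K'$ with $1\le K'\le K$, and $\beta$ converges.

**Step 1: excluding corners.** For $j\in\mathbb Z$, put
$$Z_k(a,j)=\{x\in D:s_k(x,a)\le\sigma,\ |x-a|\le2^j\}.$$
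Let $Y_k(a)$ consist of the ball of radius $h/\vartheta$ around $a$ and, for all $j$, the corners $x$ of $Z_k(a,j)$ with $|x-a|>2^{j-1}$. Only boundedly many shells with $j\ge0$ meet $D$, and the bounds of Lemma 3 for $j<0$ form a geometric series. So $\operatorname{vol}Y_k(a)\le C\vartheta^{-n}h^r$, which is $o(1/N)$ if $\vartheta\to0$ slowly enough.

Partition $D$ into cubes of side $h$. Call a cube *good* if $G$ has density at least $1-\sqrt{1-\nu(G)}$ in it. All but an $o(1)$ fraction of the cubes are good. Fix an arbitrary sequence of good cubes $Q$, with centers $x_0$.

**Step 2: a common level.** Let $x^k$ maximize $\psi_k(a_k(x))$ over $x\in G\cap Q$. Put
$$a_k=a_k(x^k),\quad R_k=|x^k-a_k|\ge h/\vartheta,\quad u_k=\frac{x^k-a_k}{R_k},\quad w_k=\frac{\lambda_k}{R_k},\quad w=\sum_{k=1}^{K'}w_k.$$
Let $x\in G\cap Q$. Since $\sigma/\lambda_k=o(h)$ and $h=o(R_k)$, we have $\psi_k(a_k(x))\le\psi_k(a_k)<\psi_k(x)$. The segment $[x,a_k(x)]$ therefore contains a point $b_k$ with $\psi_k(b_k)=\psi_k(a_k)$. Slack is additive along segments, so $s_k(x,b_k)\le\sigma$. It follows that $|x-b_k|=R_k+O(h)$.

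The function
$$H_x(z)=g(z)+\sum_ks_k(z,b_k)=\psi_0(z)+\sum_k\lambda_k|z-b_k|-\ell(z)+\text{const}$$
is nonnegative, and $H_x(x)\le C\sigma$. Taking second differences gives, for all $v$,
$$0\le H_x(x+v)+H_x(x-v)\le C\sigma+C\sqrt\sigma|v|+2w|v|^2-[\ell(x+v)+\ell(x-v)-2\ell(x)].$$
For $v=h\beta/|\beta|$, the bracket is at least $ch^2$, so $w\ge c$. Since the bracket is always nonnegative, we obtain
$$g(z)+\sum_ks_k(z,b_k)\le C(\sigma+w|z-x|^2)\qquad\text{for all }z\in\mathbb R^n.\tag{11}$$

**Step 3: each ball controls fewer than $r$ directions.** Put $F_k=s_k(\cdot,a_k)$, and define the affine function $A_{k,x}(z)=\frac{w_k}2(|z-a_k|^2-|z-b_k|^2)$. Because $a_k$ and $b_k$ lie on the same level of $\psi_k$,
$$F_k(z)-s_k(z,b_k)=\frac{2R_k}{|z-a_k|+|z-b_k|}\,A_{k,x}(z).\tag{12}$$
On the tripled cube $3Q$, the fraction is $1+o(1)$. By (11), $A_{k,x}\ge-Cwh^2$ there, while $A_{k,x}(x^k)\le2\sigma$. Consequently $|\nabla A_{k,x}|\le Cwh$, and $|A_{k,x}|\le Cwh^2$ on $Q$.

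Choose $j$ with $2^{j-1}<R_k\le2^j$. If $z\in Z_k(a_k,j)$ and $A_{k,x}(z)>0$, then the fraction in (12) is at least $1/2$, so $A_{k,x}(z)\le2\sigma$. Hence
$$\nabla A_{k,x}^\top(z-x^k)\le Cwh^2\qquad\text{for all }z\in Z_k(a_k,j).$$
But $x^k$ is not a corner. Any $r$ of the vectors $\nabla A_{k,x}/(Cwh)$, $x\in G\cap Q$, therefore span a volume below $\vartheta=o(1)$.

Rescale $Q$ to the unit cube and divide all functions by $wh^2$. The points of $G\cap Q$ become dense. By (11) and (12), both $g$ and $F_k-\sup_xA_{k,x}$ tend to zero uniformly. Along a subsequence, the bounded sets of rescaled affine functions converge in Hausdorff distance. Thus $F_k$ converges to a convex function $F_k^\infty$ that depends only on the projection onto a subspace $E_k$, with $\dim E_k\le r-1$.

**Step 4: counting dimensions.** For the limiting $\beta$, write $b=\beta/|\beta|$ and $\nabla^2\ell(z)=\chi(z)bb^\top$. We have
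$$g(z)+\sum_kF_k(z)=\psi_0(z)+\sum_k\lambda_k|z-a_k|-\ell(z)+\text{const},$$
and $\psi_0$ varies by $o(h^2)$ on $Q$. Pass to limits of $u_k$, of $\mu_k=w_k/w$ and of $\bar\chi=\chi(x_0)/w$. Then $\sum_kF_k^\infty$ is a convex quadratic with Hessian
$$S=I-\sum_k\mu_ku_ku_k^\top-\bar\chi\,bb^\top.$$
The range of $S$ lies in $\sum_kE_k$, so
$$\operatorname{rank}S\le K'(r-1)\le K(r-1)\le n-2.$$
On the other hand, $\sum_k\mu_ku_ku_k^\top$ is positive semidefinite with trace one, so $\operatorname{rank}S\ge n-2$. This is a contradiction unless $K'=K$ and $K(r-1)=n-2$.

**Step 5: local structure in the equality case.** Equality forces $\sum_k\mu_ku_ku_k^\top=ee^\top$ for a unit vector $e$. Since $S\succeq0$ has rank $n-2$, it also forces $b\perp e$ and $\bar\chi=1$. So $S$ is the orthogonal projection onto $\{e,b\}^\perp$, which is the direct sum of the $E_k$.

The projections onto the $E_k$ can then be varied independently, so each $F_k^\infty$ is quadratic. Their Hessians $S_k\succeq0$ have rank at most $r-1$ and sum to $S$. As $S_k\preceq I$ and $\operatorname{tr}S=K(r-1)$, each $S_k$ is an orthogonal projection of rank $r-1$.

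Let $\mathcal M$ be the compact set of matrices $\mu(I-ee^\top)-P$, where $\mu\in[0,1]$, $e\perp b$ is a unit vector, and $P$ is an orthogonal projection of rank $r-1$ with $Pe=Pb=0$. Recall that $\psi_1=\lambda_1|\cdot-a_1|-F_1+\text{const}$ and that the sequence of cubes was arbitrary. Uniformly over good cubes, we conclude that $w\le C$ and that $\psi_1$ is within $o(h^2)$ of a quadratic with Hessian in $\chi(x_0)\mathcal M$.

**Step 6: the local quadratics cannot be joined.** By (11) and $w\le C$, each $x\in G$ in a good cube has an affine function $A_x$ with
$$|\psi_1(z)-A_x(z)|\le C_2(\sigma+|z-x|^2)\qquad\text{for all }z.$$
Following Azagra et al. (2018), let $\Gamma$ be the convex envelope of
$$\inf_x\{A_x(z)+C_2(\sigma+|z-x|^2)\}+C_2|z|^2.$$
This function is semiconcave, and convexification preserves an upper bound on second differences. Hence $\Psi=\Gamma-C_2|\cdot|^2$ has uniformly bounded Hessian. Moreover, $\Gamma$ dominates each affine function $A_x(z)-C_2(\sigma+|z-x|^2)+C_2|z|^2$. Thus $\Psi-\psi_1=o(h^2)$ on good cubes.

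Mollify $\Psi$ at a scale $h'$, where $h'/h\to0$ slowly enough. By Step 5, $\operatorname{dist}(\nabla^2\Psi,\chi\mathcal M)\to0$ in $L^2(D)$. After subtracting affine functions and passing to a subsequence, $\Psi\to\Psi_\infty$ in $C^1(D)$.

Use coordinates $(t,z')$ along $b$ and $b^\perp$. The form of $\mathcal M$ gives
$$\partial_t\nabla_{z'}\Psi\to0,\qquad(\Delta_{z'}-(n-2)\partial_t^2)\Psi\to-(r-1)\chi\qquad\text{in }L^2(D),$$
and $\Psi_\infty$ satisfies the limiting equations. For a smooth cutoff $\phi$ supported inside $D$, both operators therefore send $\phi(\Psi-\Psi_\infty)$ to zero in $L^2$. Their symbols have no common real zero except the origin. By Plancherel's theorem, $\nabla^2(\phi(\Psi-\Psi_\infty))\to0$ in $L^2$. It follows that $\nabla^2\Psi_\infty\in\chi\mathcal M$ almost everywhere.

On $b^\perp$, a matrix in $\mathcal M$ has eigenvalues $\mu$, $0$ and $\mu-1$. All three occur, since $K\ge2$ and $K(r-1)=n-2$. The largest and smallest eigenvalues of $\nabla_{z'}^2\Psi_\infty$ thus differ by exactly $\chi$. Because $\partial_t\nabla_{z'}\Psi_\infty=0$, this difference does not depend on $t$. But $\chi=|\beta|^2L''(|\beta|t-\alpha\|\beta\|_{p^\star})$ is not constant on any interval. This contradiction completes the proof. □
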